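\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{plainbox}{colback=white,colframe=black,boxrule=0.8pt}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\ct}{\mathsf{CoT}}
\newcommand{\ERM}{\operatorname{ERM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sample Complexity of Chain-of-Thought Learning:\\ A Short Proof via Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autoregressive model answers a prompt by applying one next-token generator $T$ times. Hanneke, Mehalel, and Moran proved that if the generator belongs to a class of finite VC dimension $d$, and training examples display the whole chain of thought, then the number of examples needed does not grow with $T$. Later work obtained the optimal bound $O((d+\log(1/\delta))/\eps)$, relying on a martingale theorem that converts leave-one-out guarantees into PAC guarantees.

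We give a one-page proof of the optimal bound whose only tool from learning theory is the Sauer--Shelah--Perles lemma. Cut the sample into $O(d)$ blocks. A counting argument, adapted from Hanneke and Shaeiri, shows that some majority vote makes no mistake on a quarter of the blocks without having been trained on any of them. A union bound over sets of blocks then finishes the proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

Picture a class of students sharing a shelf of booklets of worked solutions. Each student reads some of the booklets and then tries to reproduce the unread solutions, line by line. A student who gets many unread booklets exactly right has evidently learned the method. This remains convincing even if every possible reading list was tried and we are shown only the best student. Indeed, thicker booklets make a lucky success less likely, but they do not create more reading lists. The only question is whether anyone succeeds.

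In this paper we show that, when the solutions are chains of thought generated by a VC class, someone always does. Moreover, the number of booklets required depends only on the VC dimension, however thick they are. This yields a short proof of the theorem of Hanneke, Mehalel, and Moran~\cite{HMM26} that the sample complexity under chain-of-thought supervision is independent of the generation length.

\subsection{The autoregressive learning model}

We work in the model of Joshi et al.~\cite{JVB25}. Let $\Sigma=\{0,1\}$. A \emph{next-token generator} is a map $f:\Sigma^\star\to\Sigma$. Its \emph{chain of thought} on a prompt $x$ is the string $f^{\ct,T}(x)=y_1\cdots y_T$ given by
\[
y_t=f(x\circ y_{<t}),\qquad t=1,\dots,T,
\]
where $y_{<t}=y_1\cdots y_{t-1}$ and $\circ$ is concatenation. The token $y_T$ is the final answer.

The learner knows a class $\cF$ of generators. It receives examples $(x,f_\star^{\ct,T}(x))$, where the target $f_\star\in\cF$ is unknown and the prompts are drawn independently from an unknown distribution $\cD$. The sample complexity $m_\cF^{\ct,T}(\eps,\delta)$ is the least number of examples with which some learner, for all $f_\star$ and $\cD$, finds with probability at least $1-\delta$ a predictor of the final answer whose error is at most $\eps$. Our learner returns a generator $g$, possibly outside $\cF$, and we bound its \emph{chain error}
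\[
L(g):=\Pr_{x\sim\cD}\bigl[g^{\ct,T}(x)\neq f_\star^{\ct,T}(x)\bigr].
\]
This suffices, since a correct chain ends in the correct answer.

\paragraph{Organization.}
The results are stated in Section~\ref{sec:main}. Section~\ref{sec:overview} explains the idea and compares it with earlier proofs, Section~\ref{sec:related} covers further literature, and Section~\ref{sec:prel} fixes notation. The complete proof of the main theorem is in Section~\ref{sec:proof}, and two supplementary statements are proved in Section~\ref{sec:additional}.

\section{Main Results}\label{sec:main}

\paragraph{Summary of our results.}
We first recall what is known for a class of VC dimension $d$. The bound of~\cite{JVB25} grows logarithmically with $T$. The main chain-of-thought theorem of~\cite[Theorem~2.1]{HMM26} removes this dependence:
\begin{equation}\label{eq:hmm}
m_\cF^{\ct,T}(\eps,\delta)\le\frac{c}{\eps}\Bigl(\log\frac1\eps+\log\frac1\delta\Bigr),
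\qquad c=\tilde O(dd^\star).
\end{equation}
Here $d^\star$ is the dual VC dimension, which can be exponential in $d$. The detailed version~\cite[Theorem~7.1]{HMM26} controls the chain error with $\tilde O((dd^\star+\log(1/\delta))/\eps)$ examples. Li~\cite{Li26} then proved the optimal bound, and Altabaa, Lafferty, and Montasser~\cite{ALM26} attained it by bagging. The rate below is therefore known, and our contribution is its proof.

\subsection{Chain-of-thought supervision}

A class of VC dimension $0$ contains a single generator and needs no examples, so we assume $d\ge1$.

\begin{plainbox}
\begin{theorem}[Optimal CoT sample complexity]\label{thm:main}
Let $\cF$ be a class of binary next-token generators with $1\le d=\VC(\cF)<\infty$. For all $T\ge1$ and $\eps,\delta\in(0,1)$ there is a deterministic learner that uses at most
\[
\frac{800\,d+4\ln(1/\delta)}{\eps}
\]
examples and, for every $f_\star\in\cF$ and every $\cD$, returns with probability at least $1-\delta$ a generator $g$ with $L(g)\le\eps$. In particular, this quantity bounds $m_\cF^{\ct,T}(\eps,\delta)$.
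\end{theorem}
\end{plainbox}

\noindent The theorem gives~\eqref{eq:hmm} with $c=O(d)$,\footnote{Precisely, $c=1200d$ works with natural logarithms whenever $\min\{\eps,\delta\}\le1/2$. Some such restriction is implicit in~\eqref{eq:hmm}, whose right-hand side tends to $0$ as $\eps,\delta\to1$.} and it gives the detailed version without $d^\star$ and without hidden logarithms. Up to constants, it matches the classical lower bound for $T=1$~\cite{BEHW89,EHKV89}.

\subsection{Open questions and additional results}

It is noted in~\cite{HMM26} that their theorem extends to finite alphabets. So does our proof. The \emph{graph dimension} of $\cF\subseteq\Sigma^{\Sigma^\star}$ is the supremum, over all $s:\Sigma^\star\to\Sigma$, of the VC dimension of the binary class $\{z\mapsto\mathbf 1[f(z)\ne s(z)]:f\in\cF\}$. The next statement recovers the sample complexity bound of~\cite{ALM26} for countable alphabets.

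\begin{proposition}\label{prop:alphabet}
Theorem~\ref{thm:main} holds over every finite or countable alphabet, with $d$ the graph dimension of $\cF$.
\end{proposition}

For completeness, we also prove directly the converse that is part of~\cite[Theorem~7.1]{HMM26}. As there, learners are deterministic.

\begin{proposition}\label{prop:converse}
If $\cF$ is a binary class with $\VC(\cF)=\infty$, then there is no $T\ge1$ for which $\cF$ is PAC learnable with respect to the chain error.
\end{proposition}

Two questions remain about the reach of the method. Our learner computes $2^{O(d)}$ consistent hypotheses, whereas that of~\cite{ALM26} computes only $O(\log(T/\delta))$. Does a comparably efficient learner have an equally short analysis? Also, for general alphabets Li's bound involves the DS dimension, which can be much smaller than the graph dimension. We do not know whether a block argument gives this refinement.

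\section{Technical Overview}\label{sec:overview}

\subsection{Earlier proofs}

The proof in~\cite{HMM26} lifts the compression scheme of Moran and Yehudayoff~\cite{MY16} from tokens to chains. The later proofs start from a leave-one-out bound instead. Li~\cite{Li26} derives one by linear algebra, through a new parity dimension. Altabaa et al.~\cite{ALM26}, following Montasser~\cite{Mon26}, derive one from a second-moment bound for consistent learners~\cite{AHLZ24,RZ26}.

The simplest argument we know of, and the closest to ours, is that of Hanneke and Shaeiri~\cite{HS26a}. It is stated for adversarially robust classification, but it carries over to chains of thought. They take the majority vote of hypotheses trained on all subsets of the sample, which they call \emph{binomial bagging}, and show by counting that it makes $O(d)$ leave-one-out mistakes.

A leave-one-out bound directly controls only the expected error. To reach the optimal PAC bound, each of~\cite{Li26,ALM26,HS26a} aggregates predictors trained on many prefixes of the sample and invokes a theorem of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy~\cite{ACSZ23}. That theorem is proved by combining a forward and a reverse martingale. Our proof does without this whole stage, as the following table shows.

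\begin{center}
\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Proof & Main steps & Results taken as given\\
\midrule
\cite{HMM26} & majority-vote compression scheme for chains & $\eps$-approximations (twice), minimax theorem, dual VC bound, compression bound\\[3pt]
\cite{Li26} & spanning, density, and peeling theorems for parity dimension & one-inclusion orientations, \cite{ACSZ23}\\[3pt]
\cite{ALM26} & bootstrap leave-one-out bound, average over prefixes & second-moment bound, \cite{ACSZ23}\\[3pt]
\cite{HS26a} & leave-one-out count, second vote over prefixes & Sauer--Shelah--Perles, \cite{ACSZ23}\\[3pt]
Here & leave-one-out count, pigeonhole, union bound & Sauer--Shelah--Perles\\
\bottomrule
\end{tabularx}
\end{center}

\subsection{Proof overview of Theorem~\ref{thm:main}}

The count of~\cite{HS26a} inspects a single mistaken point in each example, so it does not matter how many points an example contains. This is what removes $T$. Our observation is that the same feature also takes care of $\eps$ and $\delta$. We may treat an entire block of chains as one example, and so regard a sample of any size as consisting of just $r=O(d)$ examples.

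With so few examples, we can afford a union bound over all their subsets. We borrow this device from Bousquet, Hanneke, Moran, and Zhivotovskiy~\cite{BHMZ20}, who use it to analyze stable compression schemes. It needs a predictor that is built from some blocks and is correct on many others. In~\cite{BHMZ20}, stability supplies that predictor, which is how~\cite{HMM26} obtain the optimal rate for classes with stable schemes of size $O(d)$. But such schemes do not always exist~\cite{HS26b}.

Lemma~\ref{lem:blocks} supplies the predictor for every VC class. We apply the leave-one-out count to each set of blocks and sum the results. By pigeonhole, a single vote is then correct on $r/4$ blocks that it never saw. To our knowledge, this link between the two techniques is new.

\section{Additional Related Work}\label{sec:related}

For $T=1$, Theorem~\ref{thm:main} is the optimal PAC bound of Hanneke~\cite{Han16}. Other proofs of that case appear in~\cite{Lar23,ACSZ23,RZ26}; the first of these analyzes Breiman's bagging~\cite{Bre96}. Doron-Arad, Mehalel, and Mossel~\cite{DMM26} obtain $T$-independent bounds in terms of the Littlestone dimension. Li's argument builds on Pabbaraju's determination of the optimal multiclass sample complexity~\cite{Pab26}. The paper~\cite{HMM26} also classifies growth rates under end-to-end supervision, a separate topic that we do not treat.

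\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $[r]=\{1,\dots,r\}$. A \emph{block} is a finite sequence of examples $(x,y)$ with $y=f_\star^{\ct,T}(x)$. Its \emph{contexts} are the strings $x\circ y_{<t}$, for $(x,y)$ in the block and $t\in[T]$. A generator $g$ \emph{fits} the block if $g^{\ct,T}(x)=y$ for every $(x,y)$ in it. By induction on $t$,
\begin{equation}\label{eq:fit}
g\text{ fits a block}\quad\Longleftrightarrow\quad g(z)=f_\star(z)\text{ for every context $z$ of the block}.
\end{equation}
This passage from chains to tokens is also the starting point of~\cite{JVB25,HMM26}. We fix a deterministic rule $\ERM$ that maps any list of blocks, possibly empty, to a member of $\cF$ fitting all of them. Such a member exists, namely $f_\star$. Since $\Sigma^\star$ is countable, no measurability questions arise.

\subsection{Learning theory tools}

We need just one.

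\begin{theorem}[Sauer--Shelah--Perles~\cite{Sau72,She72}; see~\cite{BEHW89} for this form]\label{thm:ssp}
Let $1\le d\le r$. A class of binary functions of VC dimension at most $d$ has at most $(er/d)^d$ distinct restrictions to any set of at most $r$ points.
\end{theorem}

\section{Learning with Chain-of-Thought Supervision}\label{sec:proof}

Let $r:=144d$, so that
\begin{equation}\label{eq:r}
(er/d)^d=(144e)^d\le 2^{9d}=2^{r/16}.
\end{equation}

\begin{plainbox}
\textbf{The learner.} Split the $m$ examples into consecutive blocks $S_1,\dots,S_r$ of size $m/r$.
\begin{enumerate}
\item For each $A\subseteq[r]$, let $h_A:=\ERM\bigl((S_i)_{i\in A}\bigr)$.
\item For each $B\subseteq[r]$, let $g_B$ be the pointwise majority vote of the $2^{|B|}$ generators $(h_A)_{A\subseteq B}$, with ties resolved to $0$.
\item Return $g_B$ for the first $B$, in a fixed order, that maximizes $|\{i\notin B: g_B\text{ fits }S_i\}|$.
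\end{enumerate}
\end{plainbox}

\subsection{Some vote fits many unseen blocks}

The following statement is deterministic, and holds for blocks of any size.

\begin{lemma}\label{lem:blocks}
There is a set $B\subseteq[r]$ such that $g_B$ fits $S_i$ for at least $r/4$ indices $i\notin B$.
\end{lemma}

\begin{proof}
For $C\subseteq[r]$, let
\[
M_C:=\{i\in C:\ g_{C\setminus\{i\}}\text{ does not fit }S_i\}.
\]
We first show that $|M_C|\le r/4$. This is the count of~\cite{HS26a}, applied to blocks and condensed into one use of Jensen's inequality.

Fix $C$. For each $i\in M_C$, use~\eqref{eq:fit} to fix a context $z_i$ of $S_i$ with $g_{C\setminus\{i\}}(z_i)\ne f_\star(z_i)$. Let $A$ be a uniformly random subset of $C$, and put
\[
W:=\{i\in M_C:\ h_A(z_i)\neq f_\star(z_i)\}.
\]
The random set $W$ has three properties.
\begin{enumerate}
\item[(a)] $\E|W|\ge|M_C|/4$. Indeed, let $i\in M_C$. With probability $1/2$ we have $i\notin A$. Given this, $h_A$ is a uniformly random voter of $g_{C\setminus\{i\}}$, and at least half of these voters are wrong at $z_i$.
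\item[(b)] $\Pr[W=w]\le2^{-|w|}$ for every $w\subseteq M_C$. Indeed, if $i\in A$ then $h_A$ fits $S_i$, so $i\notin W$ by~\eqref{eq:fit}. Hence $W=w$ forces $A\cap w=\emptyset$.
\item[(c)] $W$ takes at most $2^{r/16}$ values. Indeed, it is determined by the restriction of $h_A\in\cF$ to the at most $r$ fixed strings $z_i$, so Theorem~\ref{thm:ssp} and~\eqref{eq:r} apply.
\end{enumerate}
By Jensen's inequality,
\[
2^{|M_C|/4}\ \le\ \E\,2^{|W|}\ =\ \sum_w 2^{|w|}\Pr[W=w]\ \le\ 2^{r/16},
\]
and so $|M_C|\le r/4$.

Now consider the $2^r\cdot r/2$ pairs $(B,i)$ with $B\subseteq[r]$ and $i\in[r]\setminus B$. The vote $g_B$ fails to fit $S_i$ exactly when $i\in M_{B\cup\{i\}}$. The number of failing pairs is therefore $\sum_C|M_C|\le 2^r\cdot r/4$. At least $2^r\cdot r/4$ pairs remain, and one of the $2^r$ sets $B$ occurs in at least $r/4$ of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

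\begin{proof}
Let $m$ be the least multiple of $r$ with $m\ge\frac4\eps\bigl(r\ln3+\ln\frac1\delta\bigr)$. Since $144(4\ln3+1)<800$, we have $m\le(800d+4\ln(1/\delta))/\eps$.

Fix disjoint sets $B,K\subseteq[r]$ with $|K|\ge r/4$. The generator $g_B$ is determined by the blocks indexed by $B$. The blocks indexed by $K$ contain at least $m/4$ examples, independent of these blocks and of each other. Conditioning on the blocks indexed by $B$ gives
\[
\Pr\bigl[L(g_B)>\eps\text{ and $g_B$ fits $S_i$ for all }i\in K\bigr]\ \le\ (1-\eps)^{m/4}\ \le\ e^{-\eps m/4}.
\]
By Lemma~\ref{lem:blocks}, the returned vote $g_B$ always fits at least $r/4$ blocks outside $B$. So if its chain error exceeds $\eps$, the event above occurs for some pair $(B,K)$. There are at most $3^r$ disjoint pairs, and hence the learner fails with probability at most $3^re^{-\eps m/4}\le\delta$.
\end{proof}

\section{Larger alphabets and non-VC classes}\label{sec:additional}

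\begin{proof}[Proof of Proposition~\ref{prop:alphabet}]
Replace the majority by a plurality vote, with ties resolved by a fixed order on $\Sigma$. The binary alphabet was used only in (a) and (c). For (a), if a wrong token wins the vote, then the correct token has no more votes than the winner, so again at least half of the voters are wrong. For (c), apply Theorem~\ref{thm:ssp} to the class $\{z\mapsto\mathbf 1[f(z)\ne f_\star(z)]:f\in\cF\}$, whose VC dimension is at most $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Fix $T$ and a learner that uses $m$ examples. Let $\cD$ be uniform on a shattered set $\{x_1,\dots,x_N\}$. There are at most $(N2^T)^m$ possible samples, and hence at most that many possible outputs. Associate with each output the vector in $\{0,1\}^N$ of the first tokens it predicts on $x_1,\dots,x_N$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ covers at most a fraction $e^{-N/8}$ of $\{0,1\}^N$.

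Choose $N$ so large that $(N2^T)^me^{-N/8}<1$. Then some $a\in\{0,1\}^N$ is at distance more than $N/4$ from all the associated vectors. By shattering, there is $f_\star\in\cF$ with $f_\star(x_i)=a_i$ for all $i$. For this target, every possible output has chain error greater than $1/4$.
\end{proof}

\end{document}
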